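\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\eop{\hfill$\square$\medskip}

\begin{document}

\title{Investment and Consumption with Rapidly Switching Discount Rates:\\ Analytic versus Non-Analytic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the model of Pirvu and Zhang with a constant Black--Scholes market, a Sharpe ratio $|\theta|\le1$, and a discount rate that switches between two distinct values. Relative risk aversion $R$, as a function of log wealth, is bounded above and away from zero and has bounded derivatives of all orders. We consider regular subgame perfect strategies: the value function is classical and concave, the stock proportion is bounded, and the consumption proportion is bounded above and away from zero. If $R$ extends to a bounded holomorphic function on a strip, then on a short horizon, independent of the switching speed, there is such a strategy with stock proportion $O(\theta)$, as in Merton's problem. If it does not, then on every horizon and for all large switching speeds, every such strategy takes a fixed positive amount of risk from some initial state, however small $\theta$ is. In this case regular subgame perfect strategies exist for $\theta\ne0$ and do not exist for $\theta=0$. The second case includes arbitrarily small, smooth, compactly supported perturbations of every CRRA utility.

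\section{Introduction}

In the portfolio problem of Merton \cite{Mer69,Mer71} a risk averse investor bears stock risk only to earn a premium, and the stock position vanishes with the premium. When the discount rate is not constant, optimal plans are time inconsistent and are replaced by subgame perfect strategies; see \cite{EP}.

Pirvu and Zhang \cite{PZ} let the discount rate follow a Markov chain. For a general utility they characterize subgame perfect strategies under the assumption that a smooth concave value function exists. For CRRA utility they find that the proportion invested in the stock is Merton's, whatever the generator of the chain (Theorem 4.2 and Remark 4.4 there). We ask how far these results extend beyond CRRA utility with no restriction on the speed of the chain.

Later work has enlarged the existence theory. Mei and Yong \cite{MY} treat switching systems with uncontrolled volatility. For deterministic discount functions, Mbodji and Pirvu \cite{MP} allow stochastic market coefficients and Mbodji \cite{Mb} allows general utilities. L\"u, Ma and Wang prove global well-posedness of equilibrium HJB equations with compact controls and uniform ellipticity \cite{LMW1}, and construct a degenerate control problem with no continuous equilibrium \cite{LMW2}. In discrete time, quasi-geometric discounting is known to produce nonconcave continuation values, and hence a role for lotteries \cite{HL,CE}. To our knowledge, no earlier work identifies the utilities for which Merton's behaviour survives rapid switching.

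In this paper we answer the question for two regimes, for the smooth utilities of Section 2.3 and the regular strategies of Definition \ref{reg}. We ask only that the risk taken should vanish with the premium, uniformly in the switching speed, on some positive horizon. This is possible if and only if relative risk aversion is bounded and holomorphic on a strip around the log wealth axis. For every other smooth utility we prove a positive lower bound on the risk taken under rapid switching. It holds for arbitrarily close discount rates and arbitrarily short horizons, with a constant that depends on them but not on the premium.

The proof passes to the limit of rapid switching. If no risk is taken in the limit, the patient and the impatient investor play a deterministic game over one stock of wealth. Their first order system is elliptic in time and wealth, so the terminal condition poses a Cauchy problem for an elliptic system. Bressan and Shen \cite{BS} showed that Hamilton--Jacobi systems of Nash games can be ill posed in this way. M\'etivier \cite{Met} and Lerner, Morimoto and Xu \cite{LMX} proved that non-analytic data can prevent classical solvability of analytic non-hyperbolic equations; see also \cite{LNT}. As in \cite{LMX,LNT}, our system loses ellipticity on the line that carries the data.

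Those results do not give our theorem, for two reasons. The limit is only Lipschitz. Moreover the utility is both the datum and the nonlinearity, so the equation is not known to be analytic. We overcome the first difficulty with quasiregular maps, applied to differences of solutions as in \cite{Sv}. For the second we take the two marginal values as coordinates and treat the utility as an unknown. The weighted derivatives in that step follow an idea of Kato \cite{Ka}. The positive result is a Cauchy--Kovalevskaya argument, with norms in the spirit of \cite{DR}.

Section 2 sets up the model. Section 3 gives the main result, and Section 4 applies it to nearly CRRA preferences. The longer proofs are in the appendix.

\section{The Model}

\subsection{The Financial Market}
Let $W$ be a Brownian motion and $J$ an independent Markov chain on $\{0,1\}$ with generator $\lambda Q$, where
$$Q=\begin{pmatrix}-p_1&p_1\\ p_0&-p_0\end{pmatrix},\qquad p_0,p_1>0,\quad p_0+p_1=1,\quad\lambda>0.$$
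Thus $J$ is redrawn from $(p_0,p_1)$ at the rings of a Poisson clock of rate $\lambda$. We write $j^*=1-j$. The interest rate $r$, the excess return $\mu$ and the volatility $\sigma>0$ are the same constants in both regimes, and $\theta\triangleq\mu/\sigma$. The parameters $\lambda$ and $\theta$ will vary, while $r,\sigma,p_0,p_1$ stay fixed.

\subsection{Investment-consumption strategies and wealth processes}
Let $\tau\in[0,T]$ be the time left until the horizon. A strategy prescribes the amount $\pi_j(\tau,x)$ held in the stock and the consumption $c_j(\tau,x)$ at wealth $x>0$ in regime $j$. Starting from the state $(\tau,x,j)$, wealth solves
$$dX_s=(rX_s+\mu\pi(s)-c(s))\,ds+\sigma\pi(s)\,dW_s,\qquad X_0=x,\quad J_0=j,$$
where $\pi(s)=\pi_{J_s}(\tau-s,X_s)$ and $c(s)=c_{J_s}(\tau-s,X_s)$.

\begin{definition}
A strategy is admissible if it is continuous, the ratios $\pi_j/x$, $c_j/x$, $x/c_j$ are bounded, and, uniformly in $\tau$, $c_j$ is locally Lipschitz and $\pi_j$ is locally $\frac12$-H\"older in $x$. Its risk is
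$$\V\triangleq\sup_{\tau\le T,\ x>0,\ j}\ \E^{\tau,x,j}\int_0^\tau\Big(\frac{\sigma\pi(s)}{X_s}\Big)^2ds .$$
\end{definition}

The bounds may depend on the strategy. The risk is the supremum of the expected quadratic variation of log wealth. By the Yamada--Watanabe uniqueness and comparison theorems \cite[Section 5.2]{KS}, applied between jumps of $J$, an admissible strategy has a unique wealth process, which is pathwise nondecreasing in $x$. This process is positive and has moments of all positive and negative orders.

\subsection{The risk preferences}
For $K\ge1$, let $\U_K$ consist of the $C^1$ functions $U$ on $(0,\infty)$ such that $U'>0$ and all difference quotients of $y\mapsto-\log U'(e^y)$ lie in $[1/K,K]$. The derivative of this map is the relative risk aversion
$$R(y)=-e^yU''(e^y)/U'(e^y).$$

\begin{definition}
A utility $U\in\U_K$ is smooth if $R$ is $C^\infty$ and each derivative of $R$ is bounded. It is analytic if $R$ extends to a bounded holomorphic function on some strip $|\mathrm{Im}\,y|<\delta$.
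\end{definition}

Let $I=(U')^{-1}$. For smooth $U$ put
$$\Phi(z)\triangleq I(e^{-z}),\qquad L\triangleq\log\Phi',\qquad\tilde R\triangleq\Phi/\Phi'=R(\log\Phi).$$
Then $\tilde R'=1-L'\tilde R$, and the change of variable $y=\log\Phi(z)$ satisfies $dy/dz=1/R(y)$ and $dz/dy=\tilde R(z)$. Hence $L'$ and its derivatives are bounded. Continuing these three ODEs to complex arguments shows that if one of $R,\tilde R,L'$ is bounded and holomorphic on a strip, then so are the other two, on a thinner strip.

To \emph{normalize at $x_0$} is to measure wealth in units of $x_0$ and to replace $U$ by
$$\big(U(x_0\,\cdot)-U(x_0)\big)/\big(x_0U'(x_0)\big).$$
This changes neither preferences nor $\V$, and it translates $R$. The normalized members of $\U_K$ form a compact set in $C^1_{loc}$.

\subsection{The discount rate}
The discount rate in regime $i$ is $\rho_i$, where $0<\rho_0<\rho_1$ are fixed. We write $\epsilon=\rho_1-\rho_0$ and $k_i=\rho_i-r$.

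\subsection{The Risk Criterion}
For an admissible strategy let
\begin{equation}\label{v}
v_{ij}(\tau,x)\triangleq\E^{\tau,x,j}\Big[\int_0^\tau e^{-\rho_is}U(c(s))\,ds+e^{-\rho_i\tau}U(X_\tau)\Big],\qquad q_{ij}\triangleq\partial_xv_{ij}.
\end{equation}
An investor in regime $j$ discounts the whole future at rate $\rho_j$, so her criterion is $v_{jj}$. The functions $v_{jj}$ and $v_{j^*j}$ are called $v$ and $\bar v$ in \cite{PZ}.

\section{The Main Result}

\subsection{The subgame perfect trading strategies}
A strategy is subgame perfect if no deviation on a short time interval improves the current criterion to first order in the length of the interval. We study the strategies given by the verification theorem \cite[Theorem 3.4]{PZ}, with the bounds of Definition 2.1 added.

\begin{definition}\label{reg}
An admissible strategy is a regular subgame perfect strategy if, for $\tau>0$, the functions $v_{ij}$ are $C^{1,2}$, each $v_{jj}$ is concave in $x$, and
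\begin{equation}\label{foc}
c_j=I(q_{jj}),\qquad\pi_j=-\frac{\mu\,q_{jj}}{\sigma^2\,\partial_xq_{jj}}.
\end{equation}
When $\mu=0$ the second formula means $\pi_j=0$.
\end{definition}

\begin{lemma}\label{order}
For an admissible strategy with $c_0,c_1$ nondecreasing in $x$, the functions $v_{1j}$, $v_{0j}-v_{1j}$ and $e^{\epsilon\tau}v_{1j}-v_{0j}$ are nondecreasing in $x$. Thus $0\le q_{1j}\le q_{0j}\le e^{\epsilon\tau}q_{1j}$ where the derivatives exist.
\end{lemma}
\noindent Proof: Both $U(c(s))$ and $U(X_\tau)$ are pathwise nondecreasing in $x$. In each of the three functions they carry nonnegative weights.\eop

\subsection{The value function}
The linear system associated with \eqref{v} is
\begin{equation}\label{pde}
\partial_\tau v_{ij}=U(c_j)+(rx+\mu\pi_j-c_j)q_{ij}+\tfrac12\sigma^2\pi_j^2\,\partial_xq_{ij}-\rho_iv_{ij}+\lambda p_{j^*}(v_{ij^*}-v_{ij}),
\end{equation}
with $v_{ij}(0,\cdot)=U$. For an admissible strategy, It\^o's formula shows that a classical solution of power growth at $0$ and $\infty$ equals \eqref{v}. When switching is rapid and no risk is taken, we will obtain the averaged system
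\begin{equation}\label{lim}
\partial_\tau v_i+\rho_iv_i=\sum_jp_j\big[U(c_j)+(rx-c_j)q_i\big],\qquad q_i=\partial_xv_i,\quad c_i=I(q_i),\quad v_i(0,\cdot)=U.
\end{equation}

\begin{definition}
A concave solution on $[0,\tau_1]$ is a pair of locally Lipschitz functions on $[0,\tau_1]\times(0,\infty)$, concave in $x$, which satisfies \eqref{lim} almost everywhere and whose one-sided derivatives satisfy, for some constant $C_1$,
\begin{equation}\label{apriori}
q_1\le q_0,\qquad|q_i/U'-1|\le C_1\tau .
\end{equation}
\end{definition}

The next three lemmas lead from vanishing risk to analyticity.

\begin{lemma}\label{compact}
Let $T>0$, let $U_n\to U$ locally uniformly in $\U_K$, and let $\lambda_n\to\infty$ and $|\theta_n|\le1$. Suppose that these problems have regular subgame perfect strategies on $[0,T]$ with risks $\V_n\to0$. Then \eqref{lim} has a concave solution on $[0,\tau_1]$ for some $\tau_1>0$.
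\end{lemma}

\begin{lemma}\label{smooth}
Let $U$ be smooth and let $(v_0,v_1)$ be a concave solution on $[0,\tau_1]$, $\tau_1>0$. For some $\tau_2>0$, the ratios $q_i/U'$ are $C^\infty$ functions of $(\tau,\log x)\in[0,\tau_2]\times\R$, and each of their derivatives is bounded.
\end{lemma}

\begin{lemma}\label{analytic}
Under the assumptions of Lemma \ref{smooth}, $U$ is analytic.
\end{lemma}

We also need two existence results. The second shows that our lower bound is not vacuous.

\begin{lemma}\label{ck}
Let $U$ be analytic. There are $T_0,C>0$ such that for all $T\le T_0$, $\lambda>0$ and $|\theta|\le1$ there is a regular subgame perfect strategy with
$$\pi_j(\tau,x)=\frac{\mu x}{\sigma^2R(\log x)}\,\varpi_j(\tau,x),\qquad|\varpi_j-1|\le CT .$$
\end{lemma}

\begin{lemma}\label{exist}
Let $U$ be smooth and $\theta\neq0$. A regular subgame perfect strategy exists for all $T,\lambda>0$.
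\end{lemma}

Appendices A--E prove these five lemmas. Together they give the main result.

\begin{theorem}\label{main}
Let $U\in\U_K$ be smooth.
\begin{itemize}
\item[(a)] If $U$ is analytic, there is $T_0>0$ such that for all $T\le T_0$, $\lambda>0$ and $|\theta|\le1$ there is a regular subgame perfect strategy with $|\sigma\pi_j|\le2K|\theta|x$. In particular $\V\le4K^2\theta^2T$.
\item[(b)] If $U$ is not analytic, then for every $T>0$ there is $\kappa\in(0,1)$ such that, for all $\lambda\ge1/\kappa$ and $|\theta|\le1$, every regular subgame perfect strategy has
$$\V\ge\kappa .$$
For these $\lambda$, such strategies exist when $\theta\ne0$ and do not exist when $\theta=0$. The same conclusions hold, with the same $\kappa$, for every smooth $\tilde U\in\U_K$ with $|\tilde U-U|\le\kappa$ on $[\kappa,1/\kappa]$.
\end{itemize}
\end{theorem}
\noindent Proof: Part (a) is Lemma \ref{ck}, with $T_0$ decreased so that $CT_0\le1$. Suppose that the bound in (b) fails, for $U$ or for some permitted $\tilde U$, with each $\kappa=1/n$. This gives a sequence as in Lemma \ref{compact}, hence a concave solution for $U$. By Lemma \ref{analytic}, $U$ is analytic, a contradiction. Existence for $\theta\ne0$ is Lemma \ref{exist}. For $\theta=0$, \eqref{foc} would give $\V=0$.\eop

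\section{Nearly CRRA Preferences}
Let $U_\gamma(x)=x^\gamma/\gamma$ for $\gamma<1$, $\gamma\ne0$, and let $U_0=\log$. We identify utilities with the same $R$, and give the smooth utilities the topology of uniform convergence of $R$ and of each of its derivatives.

\begin{theorem}\label{crra}
Let $\chi\in C_c^\infty(0,\infty)$ be nonzero. For all sufficiently small $\delta\ne0$, Theorem \ref{main}(b) applies to $U_\gamma+\delta\chi$. Moreover, fix $T>0$. The smooth utilities for which some $\kappa>0$ gives $\V\ge\kappa$, for all $\lambda\ge1/\kappa$, all $|\theta|\le1$ and all regular subgame perfect strategies, contain an open dense set. This set contains analytic utilities arbitrarily close to $U_\gamma$.
\end{theorem}
\noindent Proof: For small $\delta$ the utility $U_\gamma+\delta\chi$ is smooth, and $R=1-\gamma$ outside a compact set. If it were analytic, $R$ would be constant. The utility would then be an affine function of $U_\gamma$, which forces $\chi=0$.

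Adding a small bump to an analytic $R$ shows that non-analytic utilities are dense. Given one of them, choose $K$ with $1/K<\inf R\le\sup R<K$ and normalize at $1$. The last sentence of Theorem \ref{main} then covers a neighbourhood of it. The union of these neighbourhoods is open and dense. Analytic utilities are dense too, by convolution of $R$ with a narrow Gaussian.\eop

\begin{remark}
The pre-commitment and naive strategies of \cite{PZ} do not take this risk. For smooth $U\in\U_K$, Merton's optimal wealth, as a function $\mathcal X$ of $z=-\log(\text{marginal value})$, solves \eqref{dual} below with a constant coefficient $b$. It is thus a positive mixture of translates of $\Phi$, and $|\sigma\pi/x|=|\theta|\mathcal X_z/\mathcal X\le K|\theta|$. The naive strategy alternates between two such rules. All three have $\V\le K^2\theta^2T$.
\end{remark}

\begin{remark}
The lower bound is not caused by rare events. If $\V\ge\kappa$, then from some initial state the quadratic variation of log wealth reaches $\kappa/3$ with probability greater than $1/2$. Otherwise the strong Markov property would bound the probability of reaching $n\kappa/3$ by $2^{-n}$, and $\V\le2\kappa/3$.
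\end{remark}

\begin{remark}
By Theorem \ref{crra}, the horizon $T_0$ in part (a) cannot be chosen uniformly near $U_\gamma$. The constant $\kappa$ comes from compactness and is not explicit, and the initial states that realize the lower bound may depend on the strategy. We do not claim uniqueness, and we do not exclude subgame perfect strategies that are not regular.
\end{remark}

\section{Appendix}
Auxiliary notation is local to each proof, and $C$ denotes a constant that may change from line to line. We write $\bar c=p_0c_0+p_1c_1$, and similarly for other pairs.

\subsection{A. Proof of Lemma \ref{compact}}
\emph{Step 1: the limit under a consumption bound.} Suppose that $T_n\le\min(T,1)$, $T_n\to T_*$, and
\begin{equation}\label{boot}
x/2\le c_j^n(\tau,x)\le2x\qquad\text{for }\tau\le T_n .
\end{equation}
We show that, along a subsequence, $v^n_{ij}(\tau_n,\cdot)\to v_i(\tau,\cdot)$ locally uniformly whenever $T_n\ge\tau_n\to\tau$. Here $(v_0,v_1)$ is a concave solution on $[0,T_*]$, and $C_1$ depends only on $K,r,\rho_0,\rho_1$.

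Put $\alpha=\sigma\pi/X$. Then $X_s=x\exp\big(\int_0^s(r-c/X)\big)\mathcal E_s$, where $\mathcal E$ is the stochastic exponential of $\int\alpha\,(dW+\theta_n\,ds)$. The Markov property gives Khasminskii's bound
$$\E\exp\Big(N\int_0^\tau\alpha^2ds\Big)\le(1-N\V_n)^{-1}\qquad\text{if }N\V_n<1 .$$
Hence $\sup_s|\mathcal E_s^{\pm1}-1|\to0$ in every $L^p$, uniformly in the initial state. By \eqref{boot}, \eqref{foc} and Lemma \ref{order}, the functions $U_n$, $v_{ij}^n$, $q^n_{ij}$ have a common bound $C(x^N+x^{-N})$ for large $n$. This gives uniform integrability in what follows.

For a stopping time $S\le\tau$,
\begin{equation}\label{dpp}
v^n_{ij}(\tau,x)=\E\Big[\int_0^Se^{-\rho_is}U_n(c(s))\,ds+e^{-\rho_iS}v^n_{iJ_S}(\tau-S,X_S)\Big].
\end{equation}
Take for $S$ the first ring of the clock, capped at $\tau$, and use the same draw for both initial regimes. This gives $v^n_{i0}-v^n_{i1}\to0$ locally uniformly. Taking $S=h$ then gives
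$$|v^n_{ij}(\tau,x)-v^n_{ij}(\tau-h,x)|\le Ch+o(1)$$
locally uniformly. The Arzel\`a--Ascoli argument yields locally Lipschitz limits $v_i$ with $v_i(0,\cdot)=U$. They are concave, as limits of $v^n_{ii}$, and Lemma \ref{order} gives $q_1\le q_0\le e^{\epsilon\tau}q_1$.

Let $(\tau,x)$ be an interior point at which $v_0$ and $v_1$ are differentiable. By concavity, $c^n_j(\tau_n,x_n)\to c_j\triangleq I(q_j(\tau,x))$ whenever $(\tau_n,x_n)\to(\tau,x)$. The time spent in regime $j$ during $[0,h]$ tends to $p_jh$ in probability. Letting $n\to\infty$ in \eqref{dpp} with $S=h$, we get, as $h\downarrow0$,
$$v_i(\tau,x)=h\sum_jp_jU(c_j)+e^{-\rho_ih}v_i\big(\tau-h,x+h(rx-\bar c)\big)+o(h).$$
This proves \eqref{lim} almost everywhere.

Let $\omega_i=\int_0^\tau e^{-\rho_is}ds+e^{-\rho_i\tau}$. We claim that
\begin{equation}\label{taylor}
\big|v_i(\tau,x)-\omega_iU(x)-(r-1)\tau xU'(x)\big|\le C\tau^2xU'(x).
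\end{equation}
For the upper bound, replace $U_n$ in \eqref{v} by its tangent at $x$, and use
$$\E\Big[\int_0^\tau e^{-\rho_is}(c(s)-x)\,ds+e^{-\rho_i\tau}(X_\tau-x)\Big]=(r-1)\tau x+O(\tau^2x)+o(1).$$
For the lower bound, note that $U(c_j)-U(x)\ge q_j(c_j-x)\ge q_i(c_j-x)-C\tau xU'(x)$. Therefore
$$\partial_\tau v_i+\rho_iv_i\ge U(x)+(r-1)x\,\partial_xv_i-C\tau xU'(x)\quad\text{a.e.}$$
Integrate along almost every curve $s\mapsto(\tau-s,xe^{(r-1)s})$, extend by continuity, and expand $U$ at $x$. This proves \eqref{taylor}. By concavity, $q_i$ lies between the difference quotients of $v_i$ with steps $\pm\tau x/2$. Thus \eqref{taylor} implies \eqref{apriori}.

\emph{Step 2: the consumption bound.} Choose $\tau_1\le\min(T,1)$ so small that, for every utility in $\U_K$, the inequality $|q/U'(x)-1|\le C_1\tau_1$ implies $2x/3\le I(q)\le3x/2$. It suffices to prove \eqref{boot} with $T_n=\tau_1$ for large $n$.

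If this fails along a subsequence, let $T_n$ be the infimum of the values of $\tau$ at which the bound is violated. By continuity, and since $c^n_j(0,x)=x$, \eqref{boot} holds up to $T_n$. For fixed $n$, admissibility and \eqref{dpp} give a modulus of continuity in $\tau$ for the value functions normalized at $x_0$, on $1/2\le x\le2$. This modulus does not depend on $x_0$. We can therefore choose a violating state $(\tau_n,x_n,j)$ with $\tau_n$ so close to $T_n$ that, after normalizing at $x_n$,
$$c_j^n(\tau_n,1)\notin[1/2,2],\qquad|v^n_{jj}(\tau_n,\cdot)-v_{jj}^n(T_n,\cdot)|\le1/n\ \text{ on }[1/2,2].$$
Pass to a subsequence on which $j$ is fixed and both $T_n$ and the normalized utilities converge. Apply Step 1. By concavity, every limit point of $q^n_{jj}(\tau_n,1)$ is a supergradient of $v_j(T_*,\cdot)$ at $1$. Hence every limit point of $c^n_j(\tau_n,1)$ lies in $[2/3,3/2]$, a contradiction.\eop

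\subsection{B. Proof of Lemma \ref{smooth}}
Normalize at an arbitrary $x_0$. It suffices to prove estimates near $x=1$ with constants independent of $x_0$. All constants below have this property, since the normalized utilities are bounded in $C^\infty_{loc}$.

We use two facts about planar maps $w\in W^{1,2}_{loc}$. If $|\nabla w|^2\le C\det\nabla w$, then $w$ is a holomorphic function composed with a homeomorphism (Stoilow factorization, \cite[Section 5.5]{AIM}). If $w$ is continuous, $|w|\le C$ and $|\nabla w|^2\le C\det\nabla w+C$, then $w$ satisfies interior H\"older estimates depending only on $C$ \cite[Section 12.1]{GT}.

\emph{Step 1: ellipticity.} Put $x=\eta e^{(1-r)\tau}$ and $u_i(\tau,\eta)=e^{\rho_i\tau}v_i(\tau,x)$. Then $u_\tau=H(\tau,\eta,u_\eta)$, where
$$H_i(\tau,\eta,P)=e^{\rho_i\tau}\sum_jp_j[U(c_j)+(x-c_j)q_i],\qquad q_i=e^{-(k_i+1)\tau}P_i,\quad c_i=I(q_i).$$
Since $U'(c_j)=q_j$,
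\begin{equation}\label{jac}
\frac{\partial H_i}{\partial P_i}=e^{(r-1)\tau}(x-\bar c),\qquad
\frac{\partial H_i}{\partial P_j}=e^{(\rho_i-k_j-1)\tau}p_jI'(q_j)(q_j-q_i)\quad(j\ne i).
\end{equation}
The equation and the datum $u_i(0,\cdot)=U$ determine a formal Taylor series in $\tau$. Borel's construction, with cutoffs independent of $x_0$, gives a smooth $\tilde u$ with this series. Its error $H(\tau,\eta,\tilde u_\eta)-\tilde u_\tau$ is \emph{flat}: it and its derivatives are $O(\tau^N)$ for every $N$. Since $\tilde u_i=(1+\tau)U+O(\tau^2)$, the corresponding marginal values satisfy $\tilde q_0-\tilde q_1=\epsilon\tau U'+O(\tau^2)$.

Consider the segment from $u_\eta$ to $\tilde u_\eta$, for small $\tau$. By \eqref{apriori}, on it $|x-\bar c|\le C\tau$ and $0\le q_0-q_1\le C\tau$. On the half next to $\tilde u_\eta$ we also have $q_0-q_1\ge\tau/C$. Average \eqref{jac} over the segment. With $w=u-\tilde u$ and $s=\tau^2/2$ we get $w_s=Aw_\eta+f$, where $f$ is smooth and flat, and $A$ is measurable with values in the compact convex set
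$$\mathcal M=\left\{\begin{pmatrix}\alpha&\beta\\-\beta'&\alpha\end{pmatrix}:\ |\alpha|\le C,\quad 1/C\le\beta,\beta'\le C\right\}.$$
For such a matrix, $\det(AP,P)=\beta P_1^2+\beta'P_0^2$. In the variables $(s,\eta)$ it follows that
\begin{equation}\label{qr}
|\nabla w|^2\le C\det\nabla w+g^2,\qquad g=C|f| .
\end{equation}
The map $w$ is Lipschitz and vanishes at $s=0$. Extend $w$ and $g$ by zero to $s<0$.

\emph{Step 2: $w$ vanishes to infinite order.} For every $\delta>0$ there is $C_\delta$ with the following property. Any $w\in W^{1,2}(B_1)$ that vanishes on a fixed half of the unit disc and satisfies the inequality in \eqref{qr}, for some $g$, obeys
\begin{equation}\label{half}
\|w\|_{L^2(B_{1/2})}\le\delta\|w\|_{L^2(B_1)}+C_\delta\|g\|_{L^2(B_1)}.
\end{equation}
Otherwise there are maps $w^n$ of norm $1$ on $B_1$ and of norm at least $\delta$ on $B_{1/2}$, with $g^n\to0$ in $L^2$. For a cutoff $\chi\ge0$, integration by parts gives
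$$\int\chi^2\det\nabla w\le2\int\chi|\nabla\chi||w||\nabla w| .$$
So $w^n$ is bounded in $W^{1,2}_{loc}$, and a subsequence converges weakly there and strongly in $L^2_{loc}$ to a nonzero limit. The Jacobians converge as distributions, so the limit satisfies $|\nabla w|^2\le C\det\nabla w$. It vanishes on a half disc, hence everywhere by Stoilow factorization. This contradiction proves \eqref{half}.

Let $m(\varrho)$ be the $L^2(B_1)$ norm of $w((0,\eta_0)+\varrho\,\cdot)$. With $\delta=2^{-N-2}$, \eqref{half} gives
$$m(\varrho/2)\le2^{-N-1}m(\varrho)+C_N\varrho^{N+1}.$$
Thus $m(\varrho)=O(\varrho^N)$ for every $N$. Since $w$ is Lipschitz, $w=O(s^N)$ for every $N$. Each $u_i$ is concave in $\eta$ and $\tilde u_{\eta\eta}$ is bounded, so $|w_\eta|\le C(h^{-1}\sup_\eta|w|+h)$ for small $h>0$. Hence $\nabla w=O(s^N)$ for every $N$ as well.

\emph{Step 3: higher derivatives.} Fix $N\ge1$. For $|\zeta|\le1/2$ set $(s,\eta)=(s_0,\eta_0)+s_0\zeta$ and $\hat w(\zeta)=s_0^{-N-1}w(s,\eta)$. By Step 2, the Lipschitz norm of $\hat w$ is at most $C_N$. Moreover $\partial_1\hat w=G(\zeta,\partial_2\hat w)$, where
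$$G(\zeta,P)=\tau^{-1}\int_0^1H_P(\tau,\eta,\tilde u_\eta+ts_0^NP)P\,dt+s_0^{-N}f,\qquad\tau=\sqrt{2s_0(1+\zeta_1)} .$$
The matrix $H_P(\tau,\eta,\tilde u_\eta)$ vanishes at $\tau=0$, and $s_0^N/\tau\to0$ as $s_0\to0$. So for $s_0$ below some $s_N>0$ and $|P|\le C_N$, each derivative of $G$ is bounded independently of $s_0$, and $G_P\in\mathcal M$.

The difference quotients of $\hat w$ are bounded and satisfy \eqref{qr} with bounded $g$. They are therefore uniformly H\"older, and $\hat w\in C^{1,\alpha}_{loc}$. Matrices in $\mathcal M$ have no real eigenvalue. Thus the difference quotients now solve linear elliptic systems with H\"older coefficients. Repeated use of the interior Schauder estimates \cite{DN} bounds every derivative of $\hat w$ at $0$. Hence $|\nabla^mw|\le C_{N,m}s^{N+1-m}$ for $s\le s_N$. The case $N=1$ gives smoothness on $0<s\le s_1$, and large $N$ shows that $w$ is flat.\eop

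\subsection{C. Proof of Lemma \ref{analytic}}
Let $\Delta_0$ and $\Delta_n^\pm$, $n\ge1$, be a smooth Littlewood--Paley decomposition on $\R$. The symbols of $\Delta^\pm_n$ are real mirror images, supported in $\pm[2^{n-1},2^{n+1}]$. The norm of the H\"older algebra $C^{1/2}(\R)$ is equivalent to
$$\|\Delta_0f\|_\infty+\sup_{n,\pm}2^{n/2}\|\Delta_n^\pm f\|_\infty .$$
Each $\varphi=\Delta_n^\pm f$ is entire and satisfies
\begin{equation}\label{lp}
\begin{gathered}
\|\varphi'\|_\infty\le C2^n\|\varphi\|_\infty,\qquad\|e^{t\partial^2}\varphi\|_\infty\le Ce^{-t4^n/C}\|\varphi\|_\infty,\\
\|\varphi(\cdot+\zeta)\|_\infty\le e^{-2^{n-1}|\mathrm{Im}\,\zeta|}\|\varphi\|_\infty\quad\text{if }\pm\mathrm{Im}\,\zeta\ge0 .
\end{gathered}
\end{equation}
See \cite[Chapter 2]{BCD}; the last inequality is the Phragm\'en--Lindel\"of principle.

\emph{Step 1: marginal values as coordinates.} Put $z_i=-\log q_i$, so that $c_i=\Phi(z_i)$. Let $m_i=\partial_xc_i$ and $D=\partial_\tau+(\bar c-rx)\partial_x$. Differentiating \eqref{lim} in $x$ gives
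\begin{equation}\label{z}
Dz_i=k_i+p_{i^*}\big(1-e^{z_i-z_{i^*}}\big)m_{i^*}.
\end{equation}
Define $(t,\xi)$ by $z_i=\xi+k_it$ for $i=0,1$. At $\tau=0$ we have $t=0$, $\xi=-\log U'(x)$ and $Dt=1$. By Lemma \ref{smooth}, $(t,\xi)$ are coordinates on a strip $[0,t_0]\times\R$, $t_0\le1$, on which $(\tau,\log x)$ has bounded derivatives of all positive orders.

Let $g_i=\log\partial_xz_i$ and $\ell_i(t,\xi)=L(\xi+k_it)$, so that $m_i=e^{g_i+\ell_i}$. Set
$$h=(t,\ g_0+\ell_0,\ g_1+\ell_1,\ g_1-g_0).$$
Then $h=0$ at $t=0$, and $g,\ell,h$ have bounded derivatives of all positive orders.

Write \eqref{z} as $Dz_i=k_i+tb_i(t)m_{i^*}$. The functions $b_i$ are entire, with $b_0(0)=\epsilon p_1$ and $b_1(0)=-\epsilon p_0$. Since $\partial_xD=D\partial_x+(\bar m-r)\partial_x$,
$$Dg_i=r-\bar m+e^{-g_i}\partial_x(tb_im_{i^*}).$$
The two vector fields are given in the new coordinates by
\begin{align*}
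Dt&=1+t(b_1m_0-b_0m_1)/\epsilon,&D\xi&=t(k_1b_0m_1-k_0b_1m_0)/\epsilon,\\
\partial_xt&=(e^{g_1}-e^{g_0})/\epsilon,&\partial_x\xi&=(k_1e^{g_0}-k_0e^{g_1})/\epsilon .
\end{align*}
Use $\partial_t\ell_i=k_i\partial_\xi\ell_i$ and solve for $g_t$, whose coefficient matrix is the identity at $h=0$. This gives
$$g_t=t\,[A(h)g_\xi+B(h)\ell_\xi]+G(h),\qquad g(0,\cdot)=-L\mathbf 1 ,$$
where $\mathbf 1=(1,1)^\top$. The functions $A,B,G$ are analytic near $h=0$ and \emph{do not depend on $U$}. Their relevant values at $0$ are
$$B_0=\epsilon\begin{pmatrix}0&p_1\\-p_0&0\end{pmatrix},\qquad A_0=B_0-\bar k\,\mathrm{Id}.$$
The eigenvalues of $A_0$ are $a=-\bar k+\mathrm i\epsilon\sqrt{p_0p_1}$ and its conjugate.

\emph{Step 2: removal of the term $tB_0\ell_\xi$.} Let $e_0,e_1$ be the standard basis. Put $w=g+\sum_jd_j(t)\ell_j$, where
$$d_j=-tB_0e_j/k_j\quad\text{if }k_j\neq0,\qquad d_j=A_0^{-1}B_0e_j\quad\text{if }k_j=0 .$$
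In both cases $k_jd_j-tA_0d_j=-tB_0e_j+O(t^2)$. With $V=(w,\ell)$ we obtain
\begin{equation}\label{w}
w_t-tA_0w_\xi=tM(h)V_\xi+F,\qquad F=G(h)+\sum_jd_j'\ell_j,
\end{equation}
where $M$ is analytic and $M(0)=0$. The derivative $h_\xi$ is linear in $V_\xi$, with coefficients affine in $t$. Hence $F_\xi=M_1(h)V_\xi$ with $M_1$ analytic.

We have $w(0,\cdot)=L\mathbf b$, where $\mathbf b=-\mathbf 1+\sum_jd_j(0)$. This vector is nonzero. That is clear if $k_0k_1\ne0$. If $k_j=0$, then $A_0\mathbf b=\bar k\mathbf 1-B_0e_{j^*}$, whose two components differ. Identify $\R^2$ with $\mathbb C$ by a left eigenvector of $A_0$, scaled so that $\mathbf b$ becomes $1$. Then $A_0$ is multiplication by $a$, and $w(0,\cdot)=L$ is real.

\emph{Step 3: a linear estimate.} Let $\|f\|=\sup_{t\le t_0}\|f(t,\cdot)\|_{C^{1/2}}$. Suppose that $u,f_1,f_2$ are bounded with bounded derivatives, that
$$u_t-atu_\xi=tf_1+f_2,$$
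that $u(0,\cdot)$ is real, and that $u(t_0,\cdot)=0$. We claim that for $0<\nu<1$,
\begin{equation}\label{linear}
\|u_\xi\|\le C\big(\|f_1\|+\nu\|\partial_\xi f_2\|+\nu^{-1}\|f_2\|+\|u\|\big),
\end{equation}
with $C$ independent of $t_0$ and $\nu$.

On each dyadic block, the propagator from $t'$ to $t$ is translation by $a(t^2-t'^2)/2$. Since $\mathrm{Im}\,a>0$, \eqref{lp} bounds its norm by $\exp(-2^n|t^2-t'^2|/C)$, forward in $t$ on $\Delta_n^+$ and backward on $\Delta_n^-$. The integral of this bound is $O(2^{-n})$ against $t'\,dt'$ and $O(2^{-n/2})$ against $dt'$. Solve for $\Delta_n^-u$ backward from $t_0$. Then solve for $\Delta_n^+u$ forward, from $\Delta_n^+u(0)=\overline{\Delta_n^-u(0)}$. This gives
$$2^n\|\Delta^\pm_nu\|_\infty\le C\max_\pm\big(\|\Delta_n^\pm f_1\|_\infty+2^{n/2}\|\Delta_n^\pm f_2\|_\infty\big).$$
Now $2^{n/2}\le\nu2^n+\nu^{-1}$, and $\Delta_0u_\xi$ is controlled by $\|u\|$. This proves \eqref{linear}.

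\emph{Step 4: factorial bounds.} Let $Z=(1-t^2/t_0^2)\partial_\xi$. For $\delta>0$ put
$$[f]_N=\sum_{n=0}^N\frac{\delta^n}{n!}\|Z^nf\|,\qquad S_N=[w_\xi]_N<\infty .$$
By the Leibniz rule, $[\cdot]_N$ is submultiplicative. The terms with $n\ge1$ in $[f]_N$ sum to at most $\delta[f_\xi]_{N-1}$. Since $\ell_j(t,\cdot)$ is a translate of $L=w(0,\cdot)$, and $Z=\partial_\xi$ at $t=0$, we have $[V_\xi]_N\le CS_N$. Consequently
$$[h]_N\le C(t_0+\delta S_{N-1}).$$
When this bound is below a fixed small number, the power series of $M$ and $M_1$ give $[M(h)]_N\le C[h]_N$ and $[M_1(h)]_N\le C$.

For $n\ge1$, the function $u=Z^nw$ satisfies the assumptions of Step 3. By \eqref{w},
$$f_1=Z^n(M(h)V_\xi)-2nt_0^{-2}Z^{n-1}w_\xi,\qquad f_2=Z^nF .$$
Multiply \eqref{linear} by $\delta^n/n!$ and sum over $1\le n\le N$:
$$S_N\le S_0+C(t_0+\delta S_{N-1}+\nu)S_N+C\delta(t_0^{-2}+\nu^{-1})S_{N-1}.$$
Here $C$ does not depend on $N,t_0,\nu,\delta$. Choose first $t_0$ and $\nu$ small, and then $\delta$ small. The assumption $S_{N-1}\le2S_0$ then gives $S_N\le S_0+S_N/2$. By induction $S_N\le2S_0$ for all $N$. At $t=0$ this says
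$$\|L^{(n+1)}\|_\infty\le2S_0\,n!\,\delta^{-n}\qquad(n\ge0).$$
Thus $L'$ is bounded and holomorphic on a strip, and $U$ is analytic by Section 2.3.\eop

\subsection{D. Proof of Lemma \ref{ck}}
Use the coordinate $\xi=-\log U'(x)$, so that $x=\Phi(\xi)$, and let primes denote $\partial_\xi$. We look for $q_{ij}=e^{-\xi}(1+f_{ij})$. Then \eqref{foc} reads
$$c_j=\Phi\big(\xi-\log(1+f_{jj})\big),\qquad\sigma\pi_j=\theta\Phi'\varpi_j,\qquad\varpi_j=\frac{1+f_{jj}}{1+f_{jj}-f_{jj}'} .$$
The first three terms on the right of \eqref{pde} sum to $U(x)+\Phi'e^{-\xi}(\theta^2\Gamma_{ij}+\Xi_{ij})$, where
\begin{align*}
\Gamma_{ij}&=\varpi_j(1+f_{ij})-\tfrac12\varpi_j^2(1+f_{ij}-f'_{ij})=\tfrac12(1+f_{ij}+f_{ij}')+\mathcal N_{ij}(f,f'),\\
\Xi_{ij}&=(r-1)\tilde R\,(1+f_{ij})+\int_0^{-\log(1+f_{jj})}e^{L(\xi+u)-L(\xi)}(e^{-u}-1-f_{ij})\,du .
\end{align*}
The function $\mathcal N$ is holomorphic near $0$ and vanishes there to second order. Differentiating \eqref{pde} in $x$ therefore gives
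\begin{equation}\label{f}
f_\tau=\tfrac12\theta^2f''+\lambda Qf+\theta^2\partial_\xi\mathcal N(f,f')+F(\xi,f,f'),\qquad f(0,\cdot)=0,
\end{equation}
where $Q$ acts on the second index. For some $\delta>0$, $F$ is holomorphic and bounded for $|\mathrm{Im}\,\xi|<2\delta$ and small $(f,f')$. The bound is uniform in $|\theta|\le1$, and $F$ does not involve $\lambda$.

Let $T\le1$. Consider functions on $\{0\le\tau\le T,\ |\mathrm{Im}\,\xi|<\delta(1-\frac{\tau}{2T})\}$ that are continuous, holomorphic in $\xi$, and real for real $\xi$. Let $\|f\|$ be the supremum of their $C^{1/2}$ norms on the horizontal lines of this set. This is a Banach algebra norm. Put
$$\mathcal TF(\tau)=\int_0^\tau e^{(\tau-s)\lambda Q}\,e^{(\tau-s)\theta^2\partial_\xi^2/2}F(s)\,ds .$$
The first exponential is a stochastic matrix. At time $s$ the half-width of the strip exceeds that at time $\tau$ by $\delta(\tau-s)/(2T)$. So, by \eqref{lp}, on any line available at time $\tau$ the block $\Delta_n^\pm$ of the integrand is at most
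$$C2^{-n/2}\exp\big[-(\tau-s)(\theta^24^n+2^n/T)/C\big]\,\|F\| .$$
Integrating in $s$, we get
$$\|\mathcal TF\|+\|\partial_\xi\mathcal TF\|\le CT\|F\|,\qquad\theta^2\|\partial_\xi^2\mathcal TF\|\le C\|F\|,$$
with $C$ independent of $\lambda,\theta,T$.

On a small ball $\|f\|+\|f'\|\le\varrho$, the map $f\mapsto\theta^2\partial_\xi\mathcal T\mathcal N+\mathcal TF$ thus has size at most $C(\varrho^2+T)$ and Lipschitz constant at most $C(\varrho+T)$. With $\varrho=2CT$ and $T\le T_0$ small, it is a contraction of the ball. Its fixed point solves \eqref{f} classically. It satisfies $q_{jj}>0$, $\partial_xq_{jj}<0$ and $\varpi_j=1+O(T)$, and the strategy is admissible.

Insert these $q,c,\pi$ in \eqref{pde} and solve it, for each $x$, as a linear ODE for $v$. Then $\partial_xv$ and $q$ solve the same linear ODE, so they agree. The functions $v_{ij}$ have power growth and hence equal \eqref{v}. Finally $\Phi'(\xi)=x/R(\log x)$.\eop

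\subsection{E. Proof of Lemma \ref{exist}}
Constants may now depend on $\lambda,\theta,T$. We use the standard linear theory of uniformly parabolic equations with bounded coefficients \cite{Fr,Li}: the maximum principle, the $W^{1,2}_p$ and Schauder estimates, and the weak Harnack inequality for nonnegative supersolutions in divergence form. Put $\lambda_j=\lambda p_{j^*}$.

\emph{Step 1: a fixed point.} Fix $M>1$. Let $\mathcal K$ be the set of pairs of continuous functions $\beta_j:[0,T]\times\R\to[0,e^{\epsilon T}M]$, with locally uniform convergence. Given $\beta\in\mathcal K$, put $b=\lambda_j(\beta_j-1)-k_j-\theta^2/2$, and let $\mathcal X=\mathcal X_j(\tau,z)$ solve
\begin{equation}\label{dual}
\mathcal X_\tau=\tfrac12\theta^2\mathcal X_{zz}+b\mathcal X_z-r\mathcal X+\Phi,\qquad\mathcal X(0,\cdot)=\Phi .
\end{equation}
More precisely, $Y_j=\mathcal X_j/\Phi$ is the bounded solution of
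\begin{equation}\label{Y}
Y_\tau=\tfrac12\theta^2Y_{zz}+\Big(b+\theta^2\frac{\Phi'}{\Phi}\Big)Y_z+a_jY+1,\qquad a_j=\frac{\theta^2\Phi''}{2\Phi}+b\frac{\Phi'}\Phi-r,\qquad Y(0,\cdot)=1 .
\end{equation}
By the $W^{1,2}_p$ estimates, $Y_j$ and $\partial_zY_j$ are bounded in the parabolic H\"older space of order $3/4$, uniformly on $\mathcal K$. Since $\beta_j\ge0$, the coefficient $a_j$ is bounded below independently of $M$. So $Y_j$ has a positive lower bound independent of $M$.

The derivative $P=\partial_z\mathcal X_j$ is a weak solution of
$$P_\tau=(\tfrac12\theta^2P_z+bP)_z-rP+\Phi',\qquad P(0,\cdot)=\Phi'\ge\Phi/K .$$
It is nonnegative by the maximum principle. H\"older continuity for small $\tau$, and the weak Harnack inequality afterwards, give $P\ge\Phi/C$ uniformly on $\mathcal K$.

Let $z_j(\tau,\cdot)$ be the inverse of $\mathcal X_j(\tau,\cdot)$, and put
$$c_j=\Phi(z_j),\qquad\sigma\pi_j=\theta\,\partial_z\mathcal X_j(\tau,z_j).$$
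This strategy is admissible, and $c_j$ increases in $x$. In the variable $\log x$, system \eqref{pde} is uniformly parabolic with bounded H\"older coefficients. So \eqref{v} is its classical solution, with Schauder bounds of power growth that are uniform on $\mathcal K$. The derivatives solve, weakly,
\begin{equation}\label{q}
\partial_\tau q_{ij}=\mathcal A_jq_{ij}-(\rho_i+\lambda_j)q_{ij}+\partial_xU(c_j)+\lambda_jq_{ij^*},
\end{equation}
where $\mathcal A_jq=\partial_x[(rx+\mu\pi_j-c_j)q+\frac12\sigma^2\pi_j^2q_x]$. They are nonnegative by Lemma \ref{order}. Each is therefore a supersolution of a scalar equation, and the argument used for $P$ gives positive local lower bounds, uniform on $\mathcal K$.

By Lemma \ref{order}, $\phi_j=q_{jj^*}/q_{j^*j^*}\le e^{\epsilon T}$. Define
$$\hat\beta_j(\tau,z)=\phi_j\min\big(e^{z_j-z_{j^*}},M\big),\qquad\text{evaluated at }x=\mathcal X_j(\tau,z).$$
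The map $\beta\mapsto\hat\beta$ sends $\mathcal K$ into a subset with uniform local H\"older bounds. It is continuous, by the estimates above and uniqueness for the linear problems. The Schauder--Tychonoff theorem gives a fixed point. There $b$ is locally H\"older, so $\mathcal X_j$ is $C^{1,2}$.

\emph{Step 2: the truncation is inactive.} Let $m(\tau)=\max_j\sup_zY_j(\tau,z)$, a continuous function. Suppose that $Y_j(\tau,z)\ge m(\tau)/2$. At $x=\mathcal X_j(\tau,z)$ we then have $\Phi(z_j)\le2x/m\le2\Phi(z_{j^*})$, and so $e^{z_j-z_{j^*}}\le2^K$. Hence $a_j\le C_2$ at such points, where $C_2>0$ does not depend on $M$.

Put $N=2C_2+1$. As long as $m(\tau)\le2e^{N\tau}$, we have $a_jY_j+1\le Ne^{N\tau}$ wherever $Y_j>e^{N\tau}$. The maximum principle for \eqref{Y} then gives $Y_j\le e^{N\tau}$. By continuity this bound holds on all of $[0,T]$. Both bounds on $Y_j$ are now independent of $M$. They bound $|z_0-z_1|$ independently of $M$, so for large $M$ we have $\beta_j=\phi_je^{z_j-z_{j^*}}$.

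\emph{Step 3: identification.} By the chain rule, \eqref{dual} says that $y_j=e^{-z_j}$ solves
$$\partial_\tau y_j=\mathcal A_jy_j-(\rho_j+\lambda_j)y_j+\partial_xU(c_j)+\lambda_j\phi_jy_{j^*},\qquad y_j(0,\cdot)=U' .$$
By \eqref{q}, the pair $(q_{00},q_{11})$ solves the same linear system. In the variable $\log x$ this system is uniformly parabolic, in divergence form, with bounded coefficients. Both solutions and their $x$-derivatives have power growth. The $L^2$ energy estimate with weight $e^{-N'|\log x|}$, for large $N'$, shows that they coincide. Thus $q_{jj}=e^{-z_j}$, which decreases in $x$, and \eqref{foc} holds.\eop

\begin{thebibliography}{99}
\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.
\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.
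\bibitem{BS} A. Bressan and W. Shen, Semi-cooperative strategies for differential games, \emph{Internat. J. Game Theory} 32 (2004).
\bibitem{CE} S. Chatterjee and B. Eyigungor, Continuous Markov equilibria with quasi-geometric discounting, \emph{J. Econom. Theory} 163 (2016).
\bibitem{DN} A. Douglis and L. Nirenberg, Interior estimates for elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 8 (1955).
\bibitem{DR} J. Duchon and R. Robert, Global vortex sheet solutions of Euler equations in the plane, \emph{J. Differential Equations} 73 (1988).
\bibitem{EP} I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, \emph{Math. Financ. Econ.} 2 (2008).
\bibitem{Fr} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
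\bibitem{HL} C. Harris and D. Laibson, Dynamic choices of hyperbolic consumers, \emph{Econometrica} 69 (2001).
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{Ka} K. Kato, New idea for proof of analyticity of solutions to analytic nonlinear elliptic equations, \emph{SUT J. Math.} 32 (1996).
\bibitem{LMX} N. Lerner, Y. Morimoto and C.-J. Xu, Instability of the Cauchy--Kovalevskaya solution for a class of nonlinear systems, \emph{Amer. J. Math.} 132 (2010).
\bibitem{LNT} N. Lerner, T. Nguyen and B. Texier, The onset of instability in first-order systems, arXiv:1504.04477.
\bibitem{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{LMW1} Q. L\"u, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.
\bibitem{LMW2} Q. L\"u, B. Ma and H. Wang, Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173.
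\bibitem{Mb} O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.
\bibitem{MP} O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, arXiv:2402.05113.
\bibitem{MY} H. Mei and J. Yong, Equilibrium strategies for time-inconsistent stochastic switching systems, arXiv:1712.09505.
\bibitem{Mer69} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econom. Statist.} 51 (1969).
\bibitem{Mer71} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971).
\bibitem{Met} G. M\'etivier, Remarks on the well-posedness of the nonlinear Cauchy problem, \emph{Contemp. Math.} 368 (2005).
\bibitem{PZ} T. A. Pirvu and H. Zhang, Investment and consumption with regime-switching discount rates, arXiv:1303.1248; published version in \emph{Math. Social Sci.} 71 (2014). Numbering refers to the preprint.
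\bibitem{Sv} V. \v Sver\'ak, On Tartar's conjecture, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993).
\end{thebibliography}

\end{document}
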